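# HUBER LOSS AND SPURIOUS STATIONARY POINTS OF THE NGTN MERIT FUNCTION FOR STRONGLY CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The NGTN method of Ni measures the Fischer-Burmeister residual of the Kuhn-Tucker system by Huber's robust loss instead of least squares. We ask whether the loss decides if every stationary point of the merit function is a solution, and show that it does. Let the objective be strongly convex, and let the constraint functions be concave with bounded gradients and Hessians. For explicit Huber thresholds, every stationary point is then a solution. Concave polynomial constraints that are bounded above are also covered, provided that their rows keep the quadratic loss. For uniformly sparse problems with uniformly bounded constants, the thresholds do not depend on the dimension. For a single constraint we prove converse results. No nonaffine constraint admits such a guarantee under least squares, the polynomial case is classified, and the constant in our condition is best possible. Under Slater's condition in addition, a hybrid descent method converges R-linearly unless its multipliers tend to infinity. For a penalized variant without slacks it converges R-linearly from every starting point.

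*Key words*: Nonlinear programming, Merit function, Huber loss, Stationary point, Sparse.

## 1. Introduction

We study the nonlinear program

$$\begin{aligned}\text{minimize}\quad & f(x)\\ \text{subject to}\quad & g_j(x)\ge 0,\quad j\in J=\{1,\ldots,m\},\end{aligned}\tag{1.1}$$

where $f:R^n\to R$ is strongly convex and every $g_j:R^n\to R$ is concave.

Fischer's NCP function [6] turns the Kuhn-Tucker conditions of (1.1) into a system of equations. Newton's method for this system is usually globalized by the sum of squares of the residuals. A stationary point of a merit function which is not a solution will be called *spurious*. For least squares, such points are excluded where the Hessian of the Lagrangian is positive definite [4]. This settles the case of affine constraints (see also [10]). With nonlinear constraints, a negative multiplier can make that Hessian indefinite, and spurious points do occur. For this reason Facchinei, Fischer, Kanzow and Peng [5] and Kanzow and Qi [9] keep the multipliers nonnegative, and so give up the unconstrained formulation. Another approach replaces the residual by one derived from exact penalties [1].

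Ni's NGTN method [12] leaves the multipliers free and applies Huber's loss [8] to each residual. Its convergence theorem assumes linear independence, strict complementarity and a second-order condition at every accumulation point, whether or not it is a solution. The robust loss gives no advantage in that argument. Huber's function has also been used to penalize constraint violation [11], which is a different purpose. To our knowledge, the following question has not been raised.

*Can a change of the loss alone remove the spurious stationary points, and which losses can do so?*

The answer depends on whether the derivative of the loss is bounded. At a stationary point, a negative multiplier is held away from zero only by the derivative of the loss on the gradient of the Lagrangian. A bound on that derivative limits the negative curvature which such multipliers can produce. Our results are as follows.

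1. Under growth conditions on the constraints and explicit conditions on the thresholds, the merit function has no spurious stationary point in the whole space (Theorem 3.2). The thresholds depend on $f$ only through its modulus of convexity. No constraint qualification is needed. Every convex quadratic constraint can be rewritten so that the theorem applies.
2. For one constraint, we determine the exact modulus of convexity above which no objective produces a spurious point (Theorem 4.1). Under least squares this modulus is infinite for every nonaffine constraint (Theorem 4.2). We classify polynomial constraints and show that the constant in Theorem 3.2 is sharp (Corollary 4.3, Theorem 4.4).
3. Under the assumptions of Theorem 3.2 and Slater's condition, a method of NGTN type converges R-linearly unless its multipliers tend to infinity. This exception disappears if the slacks are eliminated and the penalized NCP function of [2] is used (Theorem 5.3).

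Section 2 describes the merit functions and the algorithm. Section 3 treats their stationary points, and Section 4 contains the converse results. Convergence is analysed in Section 5.

## 2. Merit Functions and Algorithm

### 2.1. Notations

Throughout, $f$ and the $g_j$ have locally Lipschitz second derivatives, and the $g_j$ are concave. We call $f$ *$\mu$-convex*, where $\mu>0$, if $\nabla^2f(x)\succeq\mu I$ for all $x$. Norms are Euclidean or spectral, $\xi^\pm=\max\{\pm\xi,0\}$, and $C$ denotes a positive constant that may change from line to line.

Let $L(x,u)=f(x)-\sum_ju_jg_j(x)$, and for $\tau\ge0$ let

$$\phi_\tau(u,t)=\sqrt{u^2+t^2}-u-t-\tau u^+t^+ .$$

For $\tau=0$ this is the function of [6]. For $\tau>0$ it is, up to a factor, the function of [2]. The residual at $z=(x,u,t)$ is $q(z)=(a,b,c)$, where

$$a=\nabla_xL(x,u),\qquad b_j=t_j-g_j(x),\qquad c_j=\phi_\tau(u_j,t_j).$$

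It vanishes exactly when $(x,u)$ is a Kuhn-Tucker pair and $t=g(x)$.

Huber's function with threshold $h\in(0,\infty]$ is

$$\rho_h(\xi)=\begin{cases}\xi^2/2,&|\xi|\le h,\\ h|\xi|-h^2/2,&|\xi|>h.\end{cases}$$

More generally, a *loss* is a convex $C^1$ function $\mathcal R$ with $\mathcal R(0)=0$ and $\mathcal R(a)>0$ for $a\ne0$. Its gradient vanishes only at $0$. The set

$$V=\{\nabla\mathcal R(a):a\in R^n\}$$

contains a neighbourhood of $0$, because for small $v$ the function $\mathcal R(a)-v^Ta$ has a minimizer inside the unit ball.

Given thresholds $h_j',h_j''\in(0,\infty]$, we consider

$$F(z)=\mathcal R(a)+\sum_{j\in J}\big[\rho_{h_j'}(b_j)+\rho_{h_j''}(c_j)\big],\qquad \tilde F(x,u)=F(x,u,g(x)).\tag{2.1}$$

The merit function of [12] is $F$ with $\tau=0$, finite thresholds and

$$\mathcal R(a)=\sum_{i=1}^n\rho_{h_i}(a_i).\tag{2.2}$$

The least-squares function of [4] is $\tilde F$ with $\tau=0$ and all thresholds infinite.

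Off its zero set, which consists of two half-axes, $\phi_\tau$ is smooth, and $\nabla\phi_\tau$ and $\phi_\tau\nabla^2\phi_\tau$ are bounded on bounded sets. Hence $\rho_h\circ\phi_\tau$ has a locally Lipschitz gradient, which vanishes on the zero set. Put

$$v=\nabla\mathcal R(a),\qquad (p_j,s_j)=-\nabla(\rho_{h_j''}\circ\phi_\tau)(u_j,t_j),\qquad r_j=\rho_{h_j'}'(b_j),$$

and $H=\nabla^2_{xx}L(x,u)$. Then

$$\nabla_xF=Hv-\sum_jr_j\nabla g_j(x),\qquad \frac{\partial F}{\partial u_j}=-\nabla g_j(x)^Tv-p_j,\qquad \frac{\partial F}{\partial t_j}=r_j-s_j.\tag{2.3}$$

The gradient of $\tilde F$ is given by the first two formulas, with $t=g(x)$ and with $s_j$ in place of $r_j$. We also write

$$\lambda_j(x,v)=-v^T\nabla^2g_j(x)v\ge0 .$$

**Lemma 2.1.** *Fix $j$ and omit it from the notation.*

(i) *We have $sp\ge0$, with $sp>0$ if $c\neq0$. Moreover,*
$$|p|+|s|\ge\tfrac12\min\{|c|,h''\},\qquad |\min\{u,t\}|\le2|c|,\qquad \tau u^+t^+\le|c|.$$

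(ii) *If $u<0$, then $\min\{|u|,h''\}<p\le2h''$ and $0<s\le2p$.*

(iii) *If $u<0$, $h''=\infty$ and $t<s$, then $sp\ge0.9u^2$ and $sp\ge|u|(s-t)$.*

*Proof.* Everything is clear if $c=0$. Otherwise let $w=\sqrt{u^2+t^2}$, so that

$$p=\rho'_{h''}(c)\Big(1-\frac uw+\tau t^+1_{\{u>0\}}\Big),\qquad s=\rho'_{h''}(c)\Big(1-\frac tw+\tau u^+1_{\{t>0\}}\Big).\tag{2.4}$$

Both brackets are positive, and their sum is at least $2-\sqrt2$. If $\min\{u,t\}<0$, then $c\ge|\min\{u,t\}|$. If $u,t>0$, then $|c|=2ut/(w+u+t)+\tau ut$. This gives (i).

If $u<0$, then $c>|u|$, the first bracket lies in $(1,2]$ and the second lies in $(0,2)$. This gives (ii).

For (iii), homogeneity allows us to take $u=-1$. Then $c$ and $s$ are decreasing functions of $t$, with values $3/2$ and $3/5$ at $t=3/4$. So $t<s$ forces $t<3/4$, and hence $p\ge c\ge3/2$ and $s\ge3/5$. If $t<0$, we also have $s\ge c\ge2|t|$. Thus $s-t\le\frac32s\le sp$ for either sign of $t$. ∎

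### 2.2. A Hybrid Algorithm

Let $\Psi$ be $F$ or $\tilde F$, and let $z$ denote its variable. The following simplified form of NGTN retains the scaled gradient direction of [12].

**Algorithm.**

**Step 0.** Choose $z_0$, $\beta,\sigma\in(0,1)$ and $\Gamma>0$. Set $k=0$.

**Step 1.** If $\Psi(z_k)=0$, stop. Otherwise compute any trial step $\Delta z_k$, for instance a truncated Newton step. If
$$\|\Delta z_k\|\le\Gamma\Psi(z_k)^{1/4}\quad\text{and}\quad\Psi(z_k+\Delta z_k)\le\beta\Psi(z_k),$$
set $\alpha_k=1$ and go to Step 3.

**Step 2.** Take $Q_k$ in the generalized Jacobian of the residual at $z_k$. Let $\Lambda_k$ be diagonal with entries $1/\max\{1,\|Q_ke_i\|^2\}$, and set $\Delta z_k=-\Lambda_k\nabla\Psi(z_k)$. Let $\alpha_k$ be the largest of $1,\frac12,\frac14,\ldots$ such that
$$\Psi(z_k+\alpha_k\Delta z_k)\le\Psi(z_k)+\sigma\alpha_k\nabla\Psi(z_k)^T\Delta z_k.$$

**Step 3.** Set $z_{k+1}=z_k+\alpha_k\Delta z_k$, increase $k$ by one and return to Step 1.

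## 3. Analysis of Stationary Points

Let $J_N$ index the nonaffine constraints. For $j\in J_N$, let $S_j$ index the variables on which $g_j$ depends.

**Assumption 1 (A1)**

The objective is $\mu$-convex, and each $j\in J_N$ is assigned one of the following types.

*Type I.* $\|\nabla g_j\|\le\gamma_j$ and $\|\nabla^2g_j\|\le M_j$ on $R^n$.

*Type II.* $\nabla g_j$ is bounded on every set $\{g_j\ge-\delta\}$, $\|\nabla g_j\|\le\gamma_j$ on $\{g_j\ge0\}$, and $\|\nabla^2g_j\|\le M_j+K_jg_j^-$ on $R^n$.

The log-sum-exp constraints of geometric programming are of type I. Ellipsoidal constraints are of type II with $K_j=0$.

**Assumption 2 (A2)**

The loss satisfies $|\partial\mathcal R/\partial a_i|\le h_i<\infty$ for $i=1,\ldots,n$. With $\eta_j=(\sum_{i\in S_j}h_i^2)^{1/2}$, the following conditions hold.

(i) For type I, $\gamma_j\eta_j\le h_j''$. In this case put $\theta_j=M_j\gamma_j\eta_j$.

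(ii) For type II, $h_j'=h_j''=\infty$ and $3K_j\eta_j^2\le1$. In this case put $\theta_j=M_j\eta_j\max\{\gamma_j,M_j\eta_j\}$.

(iii) For $i=1,\ldots,n$,
$$\sum_{j\in J_N:\ i\in S_j}\theta_j<\mu.\tag{3.1}$$

For the loss (2.2), all the inequalities in A2 hold once $h_1,\ldots,h_n$ are small enough. The next lemma bounds the negative curvature that one constraint can contribute.

**Lemma 3.1.** *Let $g_j$ be of type I or II, and let A2 hold, except possibly for (iii). Suppose that $z$ and $v\in V$ satisfy $p_j=-\nabla g_j(x)^Tv$, and that $s_j=r_j$ or $b_j=0$. Then*

$$u_j\lambda_j(x,v)+s_jp_j\ge-\theta_j\|v_{S_j}\|^2.\tag{3.2}$$

*For type II and $g_j(x)<0$, the constant $\theta_j$ may be replaced by $M_j^2\eta_j^2$.*

*Proof.* We omit the index $j$ and note that $\|v_S\|\le\eta$. If $u\ge0$, the left side of (3.2) is nonnegative. So let $u<0$.

Suppose first that $g$ is of type I, or of type II with $g(x)\ge0$. Lemma 2.1(ii) gives
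$$\min\{|u|,h''\}<p=-\nabla g(x)^Tv\le\gamma\eta\le h''.$$
Therefore $|u|<\gamma\eta$. Since $\lambda\le M\|v_S\|^2$ and $sp\ge0$, (3.2) follows.

Now let $g$ be of type II with $g(x)<0$. Since $h'=\infty$, either $g(x)=t-s$ or $g(x)=t$. In both cases $0<g(x)^-\le s-t$, and Lemma 2.1(iii) gives
$$sp\ge|u|\,g(x)^-,\qquad sp\ge0.9u^2.$$
If $\lambda\le g(x)^-$, the first inequality shows that $u\lambda+sp\ge0$. Otherwise $\nu=\|\nabla^2g(x)\|$ satisfies
$$\nu\le M+K\lambda\le M+K\eta^2\nu\le M+\nu/3,$$
so that $\nu\le3M/2$. The second inequality then yields
$$u\lambda+sp\ge0.9u^2-|u|\lambda\ge-\frac{\lambda^2}{3.6}\ge-\frac{\nu^2\eta^2}{3.6}\|v_S\|^2\ge-M^2\eta^2\|v_S\|^2.\qquad ∎$$

**Theorem 3.2.** *Assume A1 and A2, and let $\tau\ge0$. At every stationary point of $F$ or of $\tilde F$, the residual vanishes and $(x,u)$ is a Kuhn-Tucker pair of (1.1).*

*Proof.* By (2.3), a stationary point of either function satisfies
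$$Hv=\sum_js_j\nabla g_j(x),\qquad p_j=-\nabla g_j(x)^Tv .$$
As in the least-squares argument of [4], we multiply the first equation by $v^T$. This gives

$$0=v^T\nabla^2f(x)v+\sum_{j\in J}\big[u_j\lambda_j(x,v)+s_jp_j\big].\tag{3.3}$$

The affine constraints contribute nonnegative terms, and Lemma 3.1 applies to the others. Hence
$$0\ge\sum_{i=1}^n\Big(\mu-\sum_{j\in J_N:\ i\in S_j}\theta_j\Big)v_i^2 .$$
By (3.1), $v=0$, and so $a=0$ and $p=0$. Lemma 2.1(i) gives $c=0$, and thus $s=0$. For $F$, the equation $r=s$ finally gives $b=0$. ∎

**Remark.** Suppose that each nonaffine constraint involves at most $d_1$ variables, and that each variable occurs in at most $d_2$ such constraints. If they are of type I with $\gamma_j\le\gamma$ and $M_j\le M$, then A2 holds for (2.2) when
$$h_1=\cdots=h_n=h<\frac{\mu}{d_2\sqrt{d_1}\,M\gamma},\qquad h_j''\ge\gamma\sqrt{d_1}\,h .$$
Neither $n$ nor $m$ appears, because the loss bounds each component of $v$ separately.

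Replacing a type I constraint $g_j$ by $\epsilon g_j$ multiplies $\gamma_j$ by $\epsilon$ and $\theta_j$ by $\epsilon^2$. So for type I constraints, any prescribed finite thresholds satisfy A2 after scaling. This includes thresholds of size at least one, as required in [12].

We next describe polynomial constraints. Part (ii) of the following lemma is well known and will be used in Section 4.

**Lemma 3.3.** *Let $g$ be a concave polynomial.*

(i) *If $g$ is bounded above, it satisfies the conditions of type II.*

(ii) *Otherwise there is a vector $y$ such that $g(x+\xi y)=g(x)+\xi$ for all $x\in R^n$ and $\xi\in R$.*

*Proof.* (i) Let $P=\sup g-g$. By convexity, $0\le P(\xi x)\le P(0)+P(x)$ for $0\le\xi\le1$. All norms on the polynomials in $\xi$ of bounded degree are equivalent, so $P(2x)\le C(1+P(x))$. For $\|y\|\le1$ it follows that
$$0\le P(x+y)\le\tfrac12P(2x)+\tfrac12P(2y)\le C(1+P(x)).$$
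Equivalence of norms, now for polynomials in $y$, gives
$$\|\nabla g(x)\|+\|\nabla^2g(x)\|\le C(1+P(x))\le C(1+g(x)^-).$$

(ii) The closed convex set $\{g\ge g(0)\}$ is unbounded, so it contains a ray $\{\xi y:\xi\ge0\}$ with $y\neq0$. The concave polynomial $g(\xi y)$ is then affine in $\xi$, with slope $\kappa\ge0$. From $g(x+\xi y)\ge\frac12g(2x)+\frac12g(2\xi y)$ we see that the concave function $g(x+\xi y)-\kappa\xi$ is bounded below on $R$. It is therefore constant. If $\kappa>0$, rescale $y$. If $\kappa=0$, restrict $g$ to $y^\perp$ and use induction on $n$. ∎

**Corollary 3.4.** *Let $\mu>0$. Every system of concave quadratic constraints has an equivalent description, with the same variables and sparsity, for which there are finite thresholds with the following property. The merit function of [12] has no spurious stationary point for any $\mu$-convex objective.*

*Proof.* Write a nonaffine constraint as $\ell(x)-\frac12x^TPx\ge0$, with $\ell$ affine and $P\succeq0$. It is equivalent to
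$$1+\ell(x)-\sqrt{1+\ell(x)^2+x^TPx}\ge0.$$
The left side is smooth, concave and of type I, so Theorem 3.2 applies. ∎

The regularized truss problems tested in [12] are of this form.

## 4. Necessity and Sharpness

In this section $m=1$, the index $j$ is omitted, and the merit function is $F$ with any loss and any $\tau\ge0$. We do not assume A1 or A2.

Let $\Sigma$ be the set of all $(x,u,t,v)$ such that

$$u<0,\qquad v\in V,\qquad p=-\nabla g(x)^Tv,\qquad s=\rho_{h'}'(t-g(x)).\tag{4.1}$$

On $\Sigma$ we have $p>0$, and hence $v\ne0$. Define the *critical modulus*

$$\mu^*=\max\Big\{0,\ \sup_\Sigma\frac{|u|\lambda(x,v)-sp}{\|v\|^2}\Big\}\in[0,\infty].\tag{4.2}$$

It does not involve $f$, and it depends on the loss only through $V$.

**Theorem 4.1.** (i) *If $\mu>\mu^*$, then $F$ has no spurious stationary point for any $\mu$-convex $f$.*

(ii) *If $0<\mu<\mu^*$, then $F$ has a spurious stationary point for some $\mu$-convex quadratic $f$. If also $h''=\infty$, then $F$ has a spurious strict local minimizer for some $\mu$-convex $f\in C^\infty$.*

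*Proof.* (i) At a spurious stationary point $v\neq0$, by the end of the proof of Theorem 3.2. Then (3.3) gives $-u\lambda-sp\ge\mu\|v\|^2$. So $u<0$, the point lies in $\Sigma$, and $\mu^*\ge\mu$.

(ii) Choose $\mu'>\mu$ and $(\bar x,\bar u,\bar t,v)\in\Sigma$ with quotient in (4.2) greater than $\mu'$. Write $v=\nabla\mathcal R(\bar a)$ and put
$$y=\bar u\nabla^2g(\bar x)v+s\nabla g(\bar x)-\mu'v .$$
Then $y^Tv=|\bar u|\lambda-sp-\mu'\|v\|^2>0$. Hence the matrix $B=\mu'I+yy^T/(y^Tv)$ satisfies
$$B\succeq\mu'I,\qquad (B-\bar u\nabla^2g(\bar x))v=s\nabla g(\bar x).$$
Let $f_0$ be a quadratic with Hessian $B$ and $\nabla f_0(\bar x)=\bar a+\bar u\nabla g(\bar x)$. By (2.3) and (4.1), the point $\bar z=(\bar x,\bar u,\bar t)$ is stationary for $F$. It is spurious because $\bar u<0$.

Now let $h''=\infty$, and define
$$E(z)=\mathcal R(\bar a)+v^T\big(\nabla f_0(x)-u\nabla g(x)-\bar a\big)+\rho_{h'}(t-g(x))+\tfrac12\phi_0(u,t)^2 .$$
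Its gradient is locally Lipschitz and vanishes at $\bar z$.

At $(\bar u,\bar t)$ we have $\phi_0>0$, and $\nabla^2\phi_0$ is positive semidefinite with kernel spanned by $(\bar u,\bar t)$. The derivative of $\phi_0$ along this vector equals $\phi_0$. Therefore $\nabla\phi_0\nabla\phi_0^T+\phi_0\nabla^2\phi_0$ is positive definite, and $E(\bar x,\cdot,\cdot)$ is strongly convex near $(\bar u,\bar t)$. With $\xi=x-\bar x$ and $\zeta=(u-\bar u,t-\bar t)$, we obtain for some $\kappa>0$ and all $z$ near $\bar z$

$$E(z)-E(\bar z)\ge\kappa\|\zeta\|^2-C\|\xi\|(\|\xi\|+\|\zeta\|).\tag{4.3}$$

Take a smooth compactly supported $\chi$ that equals one near $0$, and set
$$f(x)=f_0(x)+N\chi(\xi/\delta)\,(v^T\xi)\|\xi\|^2 .$$
Near $\bar x$, the derivative of the added term along $v$ is at least $N\|v\|^2\|\xi\|^2$. By convexity of $\mathcal R$, the merit function for this $f$ satisfies
$$F(z)\ge E(z)+N\|v\|^2\|\xi\|^2$$
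near $\bar z$, with equality at $\bar z$. In view of (4.3), we can fix $N$, independently of $\delta$, so that $\bar z$ is a strict local minimizer. The Hessian of the added term is $O(N\delta)$ uniformly on $R^n$, so $f$ is $\mu$-convex for small $\delta$. ∎

The next theorem gives three cases in which no amount of strong convexity is sufficient.

**Theorem 4.2.** *Let $g$ be concave and not affine. Then $\mu^*=\infty$ in each of the following cases:*

(a) *$V=R^n$, as for least squares with any positive weights on the components of $a$;*

(b) *$h''<\infty$ and $\nabla g$ is unbounded;*

(c) *$g$ is a polynomial that is not bounded above.*

*Proof.* Choose $x$ with $\nabla g(x)\ne0$ and $\nabla^2g(x)\neq0$. In case (b) we can make $\|\nabla g(x)\|$ as large as we wish, because $\nabla g$ cannot be locally constant on the whole of a set $\{\|\nabla g\|>N\}$ with $N>\|\nabla g(0)\|$. Choose a unit vector $e$ with
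$$\pi:=-\nabla g(x)^Te>\tfrac12\|\nabla g(x)\|,\qquad\lambda(x,e)>0 .$$

For $u<0$, let $t$ minimize the coercive function $\rho_{h'}(t-g(x))+\rho_{h''}(\phi_0(u,t))$, and put $v=(p/\pi)e$. Both equations in (4.1) then hold. In case (a), $v\in V$. In case (b), $\|v\|\le4h''/\|\nabla g(x)\|$, so $v\in V$ for all $u<0$ if $x$ is chosen suitably. The quotient in (4.2) equals

$$\frac{|u|\lambda(x,e)-\pi^2s/p}{\|e\|^2}.\tag{4.4}$$

Since $s\le2p$, it tends to infinity as $u\to-\infty$.

In case (c) the gradient is unbounded, so by (b) we may assume $h''=\infty$. Choose $x^0$ and $v\in V$ with $\lambda(x^0,v)>0$. The convex polynomial $P(\xi)=-g(x^0+\xi v)$ has degree at least two. Hence $P''\ge\kappa>0$ on some interval $[\xi_0,\infty)$.

Take $u<0$ with $|u|\ge P'(\xi_0)$. As $t\to\infty$ we have $s\to0$ and $p\to|u|$, so we can fix $t$ with $s<h'$ and $sp\le1$. Since $p>|u|$, there is a $\xi\ge\xi_0$ with $P'(\xi)=p$. Translate $x^0+\xi v$ along the vector $y$ of Lemma 3.3(ii) to a point $x$ with $g(x)=t-s$. This changes neither $\nabla g$ nor $\nabla^2g$. So (4.1) holds, and the quotient is at least $(\kappa|u|-1)/\|v\|^2$. Let $u\to-\infty$. ∎

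Call $F$ *$\mu$-exact* if it has no spurious stationary point for any $\mu$-convex objective.

**Corollary 4.3.** *Let $m=1$ and $\mu>0$.*

(i) *Let $g$ be concave with bounded Hessian, and let $\mathcal R$ be given by (2.2). Some choice of finite thresholds $h_i,h',h''$ makes $F$ $\mu$-exact if and only if $\nabla g$ is bounded.*

(ii) *Let $g$ be a concave polynomial and $h'=h''=\infty$. Let $\mathcal R(a)=\epsilon\sum_i\psi(a_i)$, where $\psi$ is an even loss on $R$. Some $\epsilon>0$ makes $F$ $\mu$-exact if and only if either $g$ is affine, or $g$ is bounded above and $\psi'$ is bounded. In the remaining cases, for every $\epsilon>0$, some $\mu$-convex objective produces a spurious strict local minimizer.*

*Proof.* Sufficiency follows from Theorem 3.2 and Lemma 3.3(i). Necessity follows from Theorems 4.1(ii) and 4.2. For (ii), note that an unbounded $\psi'$ is onto $R$, being odd and continuous, so that $V=R^n$. ∎

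**Example.** The effect is already visible in the projection problem $f(x)=\frac12(x-y)^2$, $g(x)=\frac12(1-x^2)$, where $a=(1+u)x-y$. Let $W=\frac12(w_1a^2+w_2b^2+w_3c^2)$ with any positive weights. On the plane $u=-1$ we have $W>w_1y^2/2$, whereas
$$W(-1,-2,0)=w_1(y-1)^2/2+8w_3 .$$
The level sets of $W$ in $\{u\le-1\}$ are compact, because $c\ge\max\{|u|,t^-\}$ and $b=t+\frac12(x^2-1)$ there. So for $y>\frac12+8w_3/w_1$, the function $W$ has a spurious local minimizer with $u<-1$. By Theorem 3.2, the function $\rho_h(a)+\frac12b^2+\frac12c^2$ with $h<1$ has no spurious stationary point for any $y$.

Finally we find the critical modulus for small Huber thresholds.

**Theorem 4.4.** *Let $g$ be of type II and positive somewhere. Let $h'=h''=\infty$, and let $\mathcal R$ be given by (2.2) with $h_1=\cdots=h_n=h$. Then*

$$\lim_{h\to0}\frac{\mu^*}{h}=\omega:=\sup\Big\{\frac{|\nabla g(x)^Te|\,\lambda(x,e)}{\|e\|^2}:\ g(x)\ge0,\ 0<\|e\|_\infty\le1\Big\}.$$

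*Proof.* Here $V=[-h,h]^n$. At a point of $\Sigma$ with $g(x)\ge0$ we have $|u|<p=-\nabla g(x)^Tv$, so the quotient in (4.2) is at most $\omega h$. If $g(x)<0$ and $h$ is small, it is at most $M^2nh^2$ by Lemma 3.1. Hence $\limsup\mu^*/h\le\omega$.

Conversely, fix $x$ with $g(x)>0$, a vector $e$ with $\|e\|_\infty\le1$ and $\pi=-\nabla g(x)^Te>0$, and a number $\vartheta\in(0,1)$. Put $u=-\vartheta\pi h$, and choose $t$ and $v=(p/\pi)e$ as in the proof of Theorem 4.2. Since $t=g(x)+s>g(x)$, formula (2.4) gives
$$p=|u|+O(h^2),\qquad s=O(h^3).$$
So $v\in V$ for small $h$, and (4.4) equals $\vartheta h\pi\lambda(x,e)/\|e\|^2-O(h^2)$. By concavity, $\{g>0\}$ is dense in $\{g\ge0\}$. Taking the supremum over $x$, $e$ and $\vartheta$ gives $\liminf\mu^*/h\ge\omega$. ∎

For the ball $g(x)=\frac12(1-\|x\|^2)$ we have $\omega=\sqrt n$, and A2 gives $\theta=\sqrt n\,h$ for small $h$. Thus $\mu^*/\theta\to1$. Consequently, in every dimension, Theorem 3.2 becomes false if the right side of (3.1) is replaced by $(1+\epsilon)\mu$ with any fixed $\epsilon>0$.

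## 5. Convergence Analysis

We return to general $m$ and add one assumption.

**Assumption 3 (A3)**

The loss is (2.2), and there is a point $\hat x$ with $\hat g:=\min_jg_j(\hat x)>0$.

**Lemma 5.1.** *Assume A1–A3.*

(i) *A subset of a level set of $\Psi$ is bounded if $u$ is bounded on it.*

(ii) *The level set $\{\Psi\le\delta\}$ is compact for small $\delta>0$. If $\Psi=\tilde F$ and $\tau>0$, it is compact for every $\delta$.*

*Proof.* On $\{\Psi\le\delta\}$ the components of $q$ are bounded in modulus by a number $\epsilon$, which tends to $0$ with $\delta$. By Lemma 2.1(i), $|\min\{u_j,t_j\}|\le2\epsilon$. So $g_j(x)\ge-3\epsilon$, and by A1 all the $\nabla g_j(x)$ are bounded on the level set.

Put $D=\|x-\hat x\|$ and $T_j=u_j\nabla g_j(x)^T(\hat x-x)$. From $a^T(x-\hat x)=\nabla f(x)^T(x-\hat x)+\sum_jT_j$ we get

$$\mu D^2+\sum_jT_j\le CD.\tag{5.1}$$

Since $|T_j|\le C|u_j|D$ and $t=g(x)+b$, this proves (i).

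If $u_j\le2\epsilon$, then $|u_j|\le2\epsilon$ and $T_j\ge-CD$. If $u_j>2\epsilon$, then $g_j(x)\le3\epsilon$, and concavity gives
$$T_j\ge u_j(g_j(\hat x)-g_j(x))\ge u_j(\hat g-3\epsilon).$$
So (5.1) bounds both $D$ and $u$ when $3\epsilon<\hat g$.

For $\tilde F$ with $\tau>0$, Lemma 2.1(i) gives $u_jg_j(x)\le\epsilon/\tau$ when $u_j>0$. Then $T_j\ge\hat gu_j-\epsilon/\tau$, and (5.1) bounds $D$ and $u$ for every $\epsilon$. ∎

The following inequality of Polyak's type [13] needs neither strict complementarity nor uniqueness of the multipliers.

**Lemma 5.2.** *Assume A1–A3. There are $\delta,\kappa>0$ such that $\|\nabla\Psi\|^2\ge\kappa\Psi$ on $\{\Psi\le\delta\}$.*

*Proof.* For small residuals, $\Psi=\frac12\|q\|^2$. If the lemma fails, there is therefore a sequence of points $z$ with
$$0<\epsilon:=\|q(z)\|\to0,\qquad\nabla\Psi(z)=o(\epsilon).$$
We omit the sequence index and pass to subsequences freely. By Lemma 5.1, $(x,u)$ tends to a Kuhn-Tucker pair $(x^*,u^*)$, and $H\to H^*\succeq\mu I$. The vectors $v=a$, $p$ and $s$ are $O(\epsilon)$. We show that $a$, $b$ and $c$ are all $o(\epsilon)$, which is absurd.

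*Step 1.* By (2.3), either $b=s+o(\epsilon)$ (for $F$) or $b=0$ (for $\tilde F$), and
$$Hv-\sum_js_j\nabla g_j(x)=o(\epsilon),\qquad p_j=-\nabla g_j(x)^Tv+o(\epsilon).$$
Hence $v^THv+\sum_js_jp_j=o(\epsilon^2)$. Since $s_jp_j\ge0$, it follows that

$$a=o(\epsilon),\qquad p=o(\epsilon),\qquad\sum_js_j\nabla g_j(x)=o(\epsilon).\tag{5.2}$$

*Step 2.* We have $D:=\|x-x^*\|=O(\epsilon)$. This is a standard error bound (cf. [7]), and we recall the argument. Otherwise we may assume that $\epsilon=o(D)$ and $(x-x^*)/D\to d$. Since $\min\{u_j,g_j(x)\}=O(\epsilon)$, each $j$ satisfies $u_j=o(D)$ or $g_j(x)=o(D)$. In the first case $u_j^*=0$, and in the second $\nabla g_j(x^*)^Td=0$. Multiplying
$$a=H^*(x-x^*)-\sum_j(u_j-u_j^*)\nabla g_j(x^*)+o(D)$$
by $d^T/D$ gives $d^TH^*d=0$ in the limit, which is impossible.

*Step 3.* We may assume that $s/\epsilon$ converges. Let $I$ index the nonzero components of its limit, and let $j\in I$. By (5.2), $p_j/s_j\to0$. Lemma 2.1(ii) then shows that eventually $u_j\ge0$. Also $g_j(x^*)=0$, since otherwise $u_j\to0$, $t_j\to g_j(x^*)>0$, and (2.4) would give $s_j/p_j\to0$.

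For $u_j\ge0$, the function $\phi_\tau(u_j,\cdot)$ is nonincreasing and vanishes at $0$, and $\phi_\tau$ is Lipschitz on bounded sets. So $s_jt_j\le0$ and $|s_j|\le C|t_j|$. Together with Step 1, this gives
$$s_jg_j(x)=s_jt_j-s_jb_j\le-s_j^2/C+o(\epsilon^2).$$
By Step 2, $g_j(x)=\nabla g_j(x)^T(x-x^*)+o(\epsilon)$. Multiplying the last relation in (5.2) by $(x-x^*)^T$, we obtain
$$o(\epsilon^2)=\sum_{j\in I}s_jg_j(x)\le-\frac1C\sum_{j\in I}s_j^2+o(\epsilon^2).$$
Thus $I$ is empty, so $s=o(\epsilon)$ and $b=o(\epsilon)$. By Lemma 2.1(i), also $c=o(\epsilon)$. ∎

**Theorem 5.3.** *Assume A1–A3, and let $z_0$ and the trial steps be arbitrary. Then one of the following holds:*

(i) *the algorithm stops at a Kuhn-Tucker pair, or $\{z_k\}$ converges R-linearly to a point whose part $(x^*,u^*)$ is a Kuhn-Tucker pair;*

(ii) *$\|u_k\|\to\infty$.*

*If $\Psi=\tilde F$ and $\tau>0$, then (i) holds for every $z_0$.*

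*Proof.* Suppose that the algorithm does not stop. On a bounded set of iterates, the diagonal entries of $\Lambda_k$ are at most one and bounded away from zero. Also $\nabla\Psi$ is Lipschitz on bounded sets. Hence the usual estimate for the Armijo rule shows that a gradient step from such a set satisfies

$$\Psi(z_{k+1})\le\Psi(z_k)-\kappa_1\|\nabla\Psi(z_k)\|^2,\tag{5.3}$$

where $\kappa_1>0$ depends only on the set.

Suppose that (ii) fails. By Lemma 5.1(i), a subsequence converges to some $\bar z$, and $\Psi(z_k)$ decreases to $\Psi(\bar z)$. If $\Psi(\bar z)>0$, only finitely many trial steps are accepted. Then (5.3) gives $\nabla\Psi(\bar z)=0$, contrary to Theorem 3.2. So $\Psi(z_k)\to0$.

The iterates therefore enter a compact level set on which Lemma 5.2 holds. From then on, each step of either kind reduces $\Psi$ by a fixed factor. Moreover $\|z_{k+1}-z_k\|\le C\Psi(z_k)^{1/4}$, by Step 1 of the algorithm or by (5.3). Hence $\{z_k\}$ converges R-linearly to a zero of $\Psi$. The last assertion follows from Lemma 5.1(ii). ∎

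**Remark.** Near the solutions no threshold is active, so the local Newton theory is unchanged. For example, let $\Psi=F$ and $\tau=0$, and let the limit in (i) satisfy linear independence and strict complementarity. The Jacobian is then nonsingular at the limit [12, Lemma 3.2]. Trial steps with $\|Q_k\Delta z_k+q(z_k)\|=O(\|q(z_k)\|^2)$ are eventually accepted, and the convergence is Q-quadratic [3].

## 6. Remarks

The robust loss of [12] has an effect on the stationary points that no weighting of least squares can reproduce uniformly in the objective. The results also show where it should be applied. The gradient of the Lagrangian needs a loss with small bounded slope. The complementarity row of a constraint with unbounded gradient should not be given a finite threshold, by Theorem 4.2(b).

The proof of Theorem 3.2 uses $f$ only through the inequality $v^T\nabla^2f(x)v\ge\mu\|v\|^2$. It therefore holds for strongly monotone $C^1$ variational inequalities as well, with $H^T$ in place of $H$ in (2.3).

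Two points are left open. The converse results concern one constraint, and we do not claim that A2 is necessary for a given system of several constraints. Also, for the merit function with slacks, or with $\tau=0$, we have not decided whether alternative (ii) of Theorem 5.3 can occur. No numerical tests have been made, and the theory does not say which of the admissible thresholds gives the fastest method.
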